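# Privacy for the Falsely Accused

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Roth, Wu and Yaroslavtsev showed that a connected group of targeted individuals can be identified in a social network at no cost to anyone else's privacy, provided that investigations never err. We ask what happens when they do. A false positive then exposes the contacts of an innocent person, and retesting alone does not restore pure differential privacy. We show that zero privacy loss is still attainable, even when error rates are unknown and vary from person to person. We also determine the number of tests this takes, including the leading constant, for every shape of group. In a population of size $n$, each set $X$ of group members must be tested until it yields $(|X|+c(X))\ln n$ nats of evidence, where $c(X)$ is the number of pieces that $X$ cuts off from the seed. When the group, its contacts and the budget have size $n^{o(1)}$, these conditions are sufficient for $\varepsilon=0$ and necessary for every $\varepsilon=o(\ln n)$. The characterization extends to approximate privacy.

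## 1 Introduction

Medical tests give false positives, and background checks implicate the innocent. These errors are especially serious when the outcome of an investigation decides whose data may be used. Someone wrongly classified as a target loses the protection they were promised, at the moment they most need it.

Kearns, Roth, Wu and Yaroslavtsev [1] introduced *protected differential privacy* for such searches. Their population is divided into targeted and protected individuals, and only the contacts of the protected are private. A costly oracle reveals which group a person belongs to. Their algorithms rest on statistic-first search ($\mathsf{SFS}$), which starts from a known target and investigates the neighbors of every target it finds. It recovers a whole connected component of targets, or *cell*, with a privacy loss of exactly zero.

That guarantee depends on the oracle being infallible. Suppose the seed $s$ knows a protected person $u$, who is the only contact of a target $t$. If $u$ is misclassified, the search continues through $u$ and may name $t$. Had $u$ not known $t$, this could never happen. The privacy loss is therefore infinite, and it stays infinite if each investigation is replaced by a majority vote over many. Can zero privacy loss survive fallible tests, and if so, who must be tested and how often?

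Our model has three elements:

1. As in [1], the searcher holds the network and one targeted seed. Only the list of people it names is observed.
2. Statuses are learned from fallible tests, which may be repeated independently. The searcher knows bounds on the error rates. The actual rates may differ between people and may depend on the network, so that innocent associates of a target can look more suspicious than strangers do.
3. Privacy is owed to everyone who is in fact protected, whatever their tests say.

We prove three results:

1. **Every guarantee survives exactly.** Any algorithm for the infallible oracle can be simulated with fallible tests, with no increase in $\varepsilon$ or $\delta$.
2. **A cell can be recovered cheaply with zero privacy loss.** Let $D$ be the information in one test, and call $(\ln n)/D$ tests a *unit*. It suffices to give every set $X$ of members $|X|+c(X)$ units in total. This can always be done with fewer than two units per member on average.
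3. **These inequalities are necessary,** for every shape of cell and every $\varepsilon=o(\ln n)$. For $\delta=n^{-d}$ with $d\ge1$, both directions hold with each requirement capped at $d$.

Our privacy guarantees hold on all inputs. The bounds on the number of tests hold with high probability, and they match when cell sizes and budgets are $n^{o(1)}$.

We know of no earlier analysis of protected privacy under a fallible oracle. Bittner, Sarwate and Wright [2] study a related privacy notion, but use noisy group tests as a *source* of privacy. The closest general method is to take majority votes, as in noisy computation [3], and then mix the output with a uniform one [4, 5]. This increases $\varepsilon$, so it never reaches zero. It also spends on the order of $k^2$ units on a cell with $k$ members, where we spend fewer than $2k$.

We borrow several techniques. We use Bernoulli factories [6, 7], which Dughmi et al. [8] used to make approximate incentive guarantees exact. We invert noise with signed weights, as in randomized response [9] and probabilistic error cancellation [10]. The lower bound combines packing [11] with the change of measure familiar from sequential testing [12].

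## 2 Preliminaries

A network $G$ has $n$ vertices, divided into targets $\mathcal T$ and protected vertices $\mathcal P$. The algorithm receives $G$ and a seed $s\in\mathcal T$. The *cell* is the component of $s$ in $G[\mathcal T]$. Its *size* is the number of its vertices plus the number of edges with at least one end in it.

Fix constants $0<p_0<p_1<1$. Each test of $v$ is independently positive with some probability $\pi_v\in(0,1)$. The rates are *admissible* if $\pi_v\le p_0$ on $\mathcal P$ and $\pi_v\ge p_1$ on $\mathcal T$. They are *extreme* if equality holds everywhere. Put
$$D=p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0}.$$

The following is the definition of [1], itself a variant of differential privacy [13], with probabilities now taken over test results as well.

**Definition 1 (Protected Differential Privacy).** Given $\mathcal T$, two networks are *neighbors* if they differ only in edges at one protected vertex. An algorithm $\mathcal A$ satisfies $(\varepsilon,\delta)$-*protected differential privacy* if, for every $\mathcal T\ni s$, all neighbors $G,G'$, all admissible rates $\pi,\pi'$ and every set $E$ of outputs,
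$$\Pr[\mathcal A^{\pi}(G)\in E]\le e^\varepsilon\Pr[\mathcal A^{\pi'}(G')\in E]+\delta .$$

An algorithm whose output distribution depends only on $\mathcal T$ and $G[\mathcal T]$ has $\varepsilon=\delta=0$.

The cost of the search will be governed by the following linear program.

**Definition 2 (Feasible Allocation).** Let $H$ be a connected graph on $s$ and $k$ further vertices. For $X\subseteq V(H)\setminus\{s\}$, let $c(X)$ be the number of components of $H-X$ that do not contain $s$. For $d\in[1,\infty]$, put
$$g(X)=|X|+c(X),\qquad g_d(X)=\min\{g(X),d\}.$$
A vector $(y_v)_{v\ne s}$ is *$d$-feasible* if $y(X):=\sum_{v\in X}y_v\ge g_d(X)$ for every $X$. For weights $w\ge0$, let $W_d(H,w)$ be the minimum of $\sum_v w_vy_v$ over $d$-feasible $y$. We write $W_d(H)$ when all weights are $1$.

Throughout, $n^{-\infty}=0$, so $d=\infty$ corresponds to pure privacy. We always have $k\le W_d(H)<2k$ (Lemma 4).

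## 3 Algorithmic Framework

Our basic step is a *trial*: a sequence of tests on one person that errs with exactly a prescribed probability, whatever that person's rate. An error of known probability can be cancelled by making the other routes to the same output slightly less likely. This gives a general simulation. All proofs are in the Technical Appendix.

**Theorem 1.** *Let $\mathcal A$ use the infallible oracle and output a list of at most $K$ vertices, and let $0<\gamma\le1/2$. There is an algorithm using fallible tests whose output distribution, on every input, is exactly*
$$(1-\gamma)\cdot\operatorname{law}(\mathcal A)+\gamma\cdot\operatorname{uniform}.$$
*It therefore inherits any $(\varepsilon,\delta)$ guarantee of $\mathcal A$. With probability at least $1-2\gamma$, it reproduces a run of $\mathcal A$ using $O(K\ln n+\ln(1/\gamma))$ tests per query.*

This covers the full algorithm $\mathsf{PTarget}$ of [1], truncated to its first $K$ names. For recovering a cell we can do much better, in two stages.

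1. *Certifying edges.* The algorithm $\mathsf{Chain}$ is a breadth-first search that tries both ends of an edge before crossing it. With a tiny probability $b$, it also jumps between people who are not adjacent. It is calibrated so that an edge with a protected end is crossed with probability exactly $b$. Such an edge is then indistinguishable from no edge at all.

2. *Certifying the cell at once.* The algorithm $\mathsf{OptChain}$ first screens for the cell cheaply, and then tries its members according to a feasible allocation. Feasibility for $d=\infty$ ensures that this shortcut produces no output more often than $\mathsf{Chain}$ does. A rarely used fallback supplies the missing probability.

**Theorem 2.** *Fix $K\ge1$, $0<\beta\le1/2$, $d\in[1,\infty]$, and any rule assigning a $d$-feasible vector $y$ to each connected graph containing $s$. Then $\mathsf{OptChain}$ satisfies $(0,n^{-d})$-protected differential privacy. Put $\ell=\ln(10K/\beta)$. If the cell has size at most $K$, then with probability at least $1-\beta$ the algorithm:*

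- *outputs exactly the cell;*
- *tests each member $v\neq s$ at most $y_vL$ times, where $L=\frac{\ln n}{D}+O(\sqrt{\ell\ln n}+\ell)$;*
- *makes $O(\ell)$ further tests per edge leaving the cell, and no others.*

For the converse, let $N_v$ be the number of tests applied to $v$.

**Theorem 3.** *Fix $0<\xi<1$ and let $n\to\infty$. Let $H$ be any connected graph on $s$ and $k=n^{o(1)}$ further vertices, let $w\ge0$ be nonzero, and let $d\in[1,\infty]$, $\varepsilon=o(\ln n)$ and $Q=n^{o(1)}$. There is a distribution on inputs with $G[\mathcal T]\cong H$ and extreme rates such that, for every $(\varepsilon,n^{-d})$-protected differentially private algorithm,*
$$\Pr\Big[\text{it outputs }\mathcal T,\ \text{makes at most }Q\text{ tests, and }\sum_{v\in \mathcal T\setminus\{s\}}w_vN_v\le(1-\xi)\,W_d(H,w)\frac{\ln n}{D}\Big]\to0 .$$
*This holds even if privacy is required only for extreme rates.*

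The reason is as follows. If the members of $X$ were protected, their edges could barely affect the output. Naming the cell would then amount to guessing $|X|$ people and $c(X)$ hidden pieces, which succeeds with probability about $n^{-g(X)}$. Only the tests on $X$ distinguish that situation from the true one, so they must supply a likelihood ratio of about $n^{g(X)}$.

For cells of size $n^{o(1)}$, the two theorems show that the optimal number of tests on the cell is
$$(1+o(1))\,W_d(H)\,\frac{\ln n}{D}.$$

Two consequences stand out. First, the answer does not depend on $\varepsilon$: to leading order, zero privacy loss costs the same as $\varepsilon=100$. Without privacy, $O(\ell)$ tests per examined person would suffice, regardless of $n$.

Second, the burden on a person depends on how many others are reached through them. For pure privacy, the least possible load on the most heavily tested member is
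$$\max_{X\neq\emptyset}\frac{g(X)}{|X|}=1+\max_{X\neq\emptyset}\frac{c(X)}{|X|}$$
units. A constant allocation attains it, and Theorem 3 with $w=\mathbf 1_X$ shows it is necessary. The last maximum is the reciprocal of a rooted form of Chvátal's toughness [14]. (Toughness has also appeared in node-private counting of components [15].)

## 4 Evaluation on Sample Cells

Table 1 evaluates these bounds, in units, for four shapes of cell with $k>r\ge2$. In the *hub*, the seed knows one member, who is the only contact of the other $k-1$. In the *band*, the members are $0,\dots,k$, the seed is $0$, and $i,j$ are adjacent when $0<|i-j|\le r$. The entries are derived in Appendix B. They are leading-order costs, and the lower-order terms in $L$ will matter at moderate $n$.

| Cell | $\mathsf{Chain}$ | Optimum, $\delta=0$ | Optimum, $\delta=n^{-2}$ | Least maximum load, $\delta=0$ |
|---|---|---|---|---|
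| Clique | $k$ | $k$ | $k$ | $1$ |
| Band | $2k-r$ | $k+k/r-O(1)$ | $k$ | $\le1+1/r$ |
| Cycle | $2k-2$ | $2k-2$ | $k$ | $<2$ |
| Hub | $2k-1$ | $2k-1$ | $k+1$ | $k$ |

*Table 1: Units of testing needed to recover a cell.*

Three regimes appear. In well-connected cells such as the clique and the band, each member needs little more than the one unit that justifies naming them. On a long, wide band, certifying the cell at once saves almost half the cost of certifying any spanning tree.

In thin cells such as the cycle, no one person is a bottleneck, but removing alternate members shatters the cell. Pure privacy then costs about twice as much as $\delta=n^{-2}$.

In centralized cells, the intermediary needs an extra unit for every person reached through them. The hub also shows that the factor $K\ln n$ in Theorem 1 can be necessary for an individual query.

# Technical Appendix

## A Model & Preliminaries

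Algorithms halt with probability one and may toss coins of any specified bias. Constants hidden in $O(\cdot)$ depend only on $p_0$ and $p_1$.

**Remark 1.** Our algorithms occasionally name a stranger, and under pure privacy this cannot be avoided. Every finite sequence of test results is possible under every $\mathcal T$. So an output that is possible on $(G,\mathcal T)$ is possible on $(G,\{s\})$. By privacy it is then possible on every $(G',\{s\})$, and hence on every $(G',\mathcal T')$.

### A.1 Basic Tools

We use two published results.

**Bernoulli factories** ([6]; see also [7, Section 7]). If $f:[0,1]\to(0,1)$ is continuous, there is a procedure that tosses a coin of unknown bias $\pi\in(0,1)$, halts with probability one, and returns $1$ with probability exactly $f(\pi)$.

**Hoeffding's inequality** [16]. If $S_j$ are the partial sums of i.i.d. variables with mean $\mu$ and values in an interval of length $B$, then for $x>0$,
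$$\Pr\Big[\max_{j\le t}(S_j-j\mu)\ge x\Big]\le e^{-2x^2/(tB^2)}.$$

Given a sequence of tests, let $\Lambda_j$ be the log-likelihood ratio of the first $j$ results. A positive result contributes $\ln(p_1/p_0)$ and a negative one contributes $\ln((1-p_1)/(1-p_0))$. At rate $p_1$ the increments have mean $D$. At rate $p_0$ we have $\mathbb E\,e^{\Lambda_j}=1$.

**Lemma 1 (Trials).** *For $0<\alpha\le\eta\le1/10$ there is a procedure $\mathsf{Trial}(v,\alpha,\eta)$ that tests only $v$. For all admissible rates, it accepts with probability exactly $\alpha$ if $v\in\mathcal P$, and exactly $1-\eta$ if $v\in\mathcal T$. With probability at least $1-3\eta$ it is* routine*, meaning that its answer is correct and that it uses $O(\ln(1/\eta))$ tests if $v\in\mathcal P$, and at most*
$$\frac{\ln(1/\alpha)}{D}+O\Big(\sqrt{\ln(1/\alpha)\ln(1/\eta)}\Big)\tag{1}$$
*tests if $v\in\mathcal T$.*

*Proof.* Consider a procedure with two stages. The first makes $O(\ln(1/\eta))$ tests and rejects if the fraction of positives is below $(p_0+p_1)/2$. By Hoeffding's inequality, we can make it err with probability at most $\eta/4$ for either status.

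If the first stage does not reject, the second makes $t$ fresh tests and accepts exactly when $\Lambda_t\ge\ln(1/\alpha)$. Take the least $t$ with
$$tD-\ln(1/\alpha)\ge B\sqrt{t\ln(4/\eta)/2},$$
where $B$ is the range of an increment. Since $\alpha\le\eta$, the two stages together satisfy (1).

The overall acceptance probability $\varphi(\pi)$ is a nondecreasing polynomial in the rate $\pi$. Markov's inequality gives $\varphi(p_0)\le\alpha$, and Hoeffding's gives $\varphi(p_1)\ge1-\eta/2$. Define
$$f(\pi)=\frac{\alpha-(1-2\eta)\varphi(\pi)}{2\eta}\ \text{ on }[0,p_0],\qquad f(\pi)=\frac{1-\eta-(1-2\eta)\varphi(\pi)}{2\eta}\ \text{ on }[p_1,1],$$
and interpolate linearly in between. The first expression lies in $[\alpha,1/2]$ and the second in $[1/2,3/4]$, so $f$ has a Bernoulli factory.

$\mathsf{Trial}$ runs the two-stage procedure with probability $1-2\eta$, and the factory otherwise. It accepts with probability $(1-2\eta)\varphi(\pi_v)+2\eta f(\pi_v)$, which is the required value. It fails to be routine with probability at most $2\eta+\eta/2$. ∎

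### A.2 Exact Simulation

**Lemma 2.** *Let $\mathcal B$ make at most $q$ queries to the infallible oracle and take values in a set of size $M\ge2$. Let $U$ be the uniform distribution on that set, let $0<\gamma\le1/2$, and put $\kappa=\gamma/(8qM)$. Then $(1-\gamma)\operatorname{law}(\mathcal B)+\gamma U$ can be sampled exactly using one call to $\mathsf{Trial}(\cdot,\kappa,\kappa)$ per query. With probability at least $1-2\gamma$, all trials are routine and the sampler reproduces a run of $\mathcal B$.*

*Proof.* We may assume that $\mathcal B$ never queries $s$ and never repeats a query, so it is defined on every sequence of answers. Put $h=\kappa/(1-2\kappa)$. If $Y$ is the result of a trial on a vertex with status $x\in\{0,1\}$, then for each bit $x'$,
$$(1+h)\Pr[Y=x']-h\Pr[1-Y=x']=\mathbf 1[x'=x].\tag{2}$$

For $J\subseteq[q]$, let $\mu_J$ be the output distribution of $\mathcal B$ when each query is answered by a fresh trial and the $i$-th answer is negated for $i\in J$. Put $\omega_J=(1+h)^{q-|J|}(-h)^{|J|}$. Fix the coins of $\mathcal B$ and multiply (2) along each path of its decision tree. Unused positions contribute $(1+h)-h=1$. Averaging over the coins gives
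$$\operatorname{law}(\mathcal B)=\sum_J\omega_J\mu_J .$$

The negative weights are those with $|J|$ odd. Since $2hq\le\gamma/(2M)\le 1$, their total magnitude is
$$Z=\tfrac12\big((1+2h)^q-1\big)\le2hq\le\gamma/(2M).$$
For such $J$, let $\mu'_J$ be the distribution obtained by sampling from $\mu_J$ and then returning a uniformly random *different* value. Then $-\mu_J=(M-1)\mu'_J-MU$. The desired distribution therefore equals
$$(1-\gamma)\sum_{|J|\text{ even}}\omega_J\mu_J+(1-\gamma)(M-1)\sum_{|J|\text{ odd}}|\omega_J|\mu'_J+\big(\gamma-(1-\gamma)MZ\big)U .$$

These coefficients are nonnegative, sum to one, and do not depend on the input. We choose a term according to its coefficient and sample from it. The term $J=\emptyset$ is chosen with probability at least $1-\gamma$, and its trials are all routine except with probability $3\kappa q\le\gamma$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $q=n$ and $M\le(n+1)^K$. Mixing with a fixed distribution preserves the inequality in Definition 1. A routine trial uses $O(\ln(1/\kappa))=O(K\ln n+\ln(1/\gamma))$ tests. ∎

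**Lemma 3 (Exact Coins).** *Let $A$ be a set of vertices and let $f$ map its subsets into $(0,1)$. A coin with bias exactly $f(\mathcal T\cap A)$ can be tossed by testing only vertices of $A$.*

*Proof.* Choose $0<\gamma\le1/2$ with $\gamma/2\le f\le1-\gamma/2$ everywhere. Apply Lemma 2 to the algorithm that reads all statuses in $A$ and returns $1$ with probability $(f(\mathcal T\cap A)-\gamma/2)/(1-\gamma)$. ∎

## B Feasible Allocations

**Lemma 4.** *Let $H$ be as in Definition 2, with $k\ge1$.*

1. *Every $d$-feasible $y$ has $y_v\ge1$. The constraints with $|X|\le d$ imply all the others.*
2. *For every spanning tree $F$ of $H$, the vector $y_v=\deg_F(v)$ is $\infty$-feasible.*

*Consequently $k\le W_d(H)\le2k-\deg_H(s)$.*

*Proof.* Since $d\ge1$, the singleton constraints give $y_v\ge1$. If $|X|>d$, then $y(X)\ge|X|>d\ge g_d(X)$.

For the second part, root $F$ at $s$. In each component of $H-X$ not containing $s$, take a vertex of least depth. Its parent lies in $X$. So $c(X)$ is at most the number of children of vertices of $X$, which is $y(X)-|X|$. A breadth-first tree gives the total $2k-\deg_H(s)$. ∎

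We can now derive Table 1. The column for $\mathsf{Chain}$ is $2k-\deg_H(s)$, by Lemma 6 below. For $d=2$ the singleton constraints imply all others, so $W_2$ is $k$ plus the number of cut vertices other than $s$. For $d=\infty$ we treat each shape in turn.

- **Clique.** Here $c(X)=0$ for every $X$.
- **Hub.** The singleton constraints force $k$ units on the hub and one on each leaf. This matches Lemma 4.
- **Cycle.** For nonempty $X$ we have $c(X)\le|X|-1$, with equality for independent $X$. Adding the constraints for the odd and the even positions gives $W_\infty\ge2k-2$, which matches Lemma 4.
- **Band.** The first vertex of each component not containing $s$ is preceded by $r$ consecutive vertices of $X$, and these runs are disjoint. So $c(X)\le|X|/r$, and $y\equiv1+1/r$ is feasible. Conversely, consider the $r+1$ sets obtained by omitting one residue class modulo $r+1$ from $\{1,\dots,k\}$. They cover each vertex $r$ times, and their values of $c$ sum to $k-r$. Hence $W_\infty\ge k+k/r-1$.

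## C Targeting Algorithms with Fallible Tests

Throughout this section,
$$\theta=\frac{\beta}{10K},\qquad b=\frac\theta n,\qquad a=1-(2\theta-\theta^2)(1-b).$$
Thus $\ell=\ln(1/\theta)$ and $\theta\le1-a\le2\theta$.

### C.1 Certifying an Edge

> **Algorithm 1:** $\mathsf{Link}(u,v)$, for an edge $uv$ with $v\ne s$
>
> 1. Run $\mathsf{Trial}(v,b/2,\theta)$. If it accepts, run $\mathsf{Trial}(u,b/2,\theta)$, replaced by a coin of bias $1-\theta$ when $u=s$. If both accept, return $1$.
> 2. With probability $1-2b$, return $0$. Otherwise use Lemma 3 to return a coin of bias $f$, defined below.

Let $z$ be the probability that step 1 returns $1$. By Lemma 1 it is a known function of the two statuses. If both vertices are targets, then $z=(1-\theta)^2$ and we set $f=1/2$. Otherwise $z\le b/2$, and we set
$$f=\frac{b-z}{2b(1-z)}\in[1/4,1/2].$$

**Lemma 5.** *$\mathsf{Link}(u,v)$ returns $1$ with probability exactly $a$ if $u,v\in\mathcal T$, and exactly $b$ otherwise.*

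*Proof.* The probability is $z+(1-z)\,2bf$. Substituting the two values of $f$ gives $a$ and $b$. ∎

### C.2 Search with Zero Privacy Loss

> **Algorithm 2:** $\mathsf{Chain}(G,s)$
>
> 1. Start with the list $(s)$.
> 2. Process each vertex $u$ on the list in turn. For every $v$ not yet on the list, in order of labels, call $\mathsf{Link}(u,v)$ if $uv$ is an edge, and toss a coin of bias $b$ if it is not. Append $v$ if the result is $1$.
> 3. Output the list.

**Lemma 6.** *The output distribution of $\mathsf{Chain}$ depends only on $\mathcal T$ and $G[\mathcal T]$. If the cell has size at most $K$, then with probability at least $1-\beta$ the output is the cell and each member $v\neq s$ is tested at most $\deg_F(v)L$ times, where $F$ is the breadth-first tree of the cell.*

*Proof.* Let $\Gamma$ be the random directed graph that contains each arc $(u,v)$ independently, with probability $a$ if $uv$ is an edge of $G[\mathcal T]$ and with probability $b$ otherwise. The algorithm examines each ordered pair at most once. By Lemma 5, its output is distributed as the breadth-first list of the vertices reachable from $s$ in $\Gamma$. This proves the first claim.

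Suppose that every trial is routine, every coin standing in for $s$ accepts, and none of the events of probability $b$ or $2b$ occurs. The algorithm then performs breadth-first search in the cell. It makes at most $2K$ trials, counting the stand-in coins, and examines at most $Kn$ pairs. The probability of departing from this run is therefore at most $6\theta K+2bKn\le\beta$. In this run each member is tried once when it is reached and once for each child. By (1), each trial uses at most $L$ tests. ∎

Write $\lambda(S)$ for the probability that the set output by $\mathsf{Chain}$ is $S$. It is positive for every $S\ni s$.

### C.3 The Full Algorithm

> **Algorithm 3:** $\mathsf{OptChain}(G,s)$
>
> 1. With probability $4\theta K$, go to step 4.
> 2. *Screen.* Grow $S$ from $\{s\}$ breadth-first. For each edge $uv$ with $u\in S$ and $v\notin S$, run a fresh $\mathsf{Trial}(v,\theta,\theta)$, and add $v$ if it accepts. If $|S|$ exceeds $K$, go to step 4.
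> 3. *Certify.* Let $y$ be the allocation for $G[S]$. Run $\mathsf{Trial}(v,b^{y_v},\theta)$ for each $v\in S\setminus\{s\}$. If all accept, output $S$ and halt.
> 4. *Fall back.* Draw a set $S$ using $\mathsf{Chain}$. With probability $1-\bar\nu(S)/\lambda(S)$, output $S$ and halt. Otherwise repeat this step.

Here $\nu(S)$ is the probability that steps 1–3 output $S$, and
$$\bar\nu(S)=\min\{\nu(S),\rho\lambda(S)\},\qquad\rho=\frac{1-4\theta K}{1-3\theta K}<1 .$$

The probability in step 4 depends on the unknown set $\mathcal T$, so we must check that this coin can be tossed. Call $S\ni s$ *eligible* if $G[S]$ is connected and $|S|\le K$. Eligibility does not depend on $\mathcal T$. If $S$ is not eligible, then $\nu(S)=0$ and we output $S$ outright. If it is eligible, then $\nu(S)>0$ for every $\mathcal T$, so the bias lies in $[1-\rho,1)$. Given $G$, Lemmas 1 and 5 make $\nu(S)$ and $\lambda(S)$ known functions of the statuses of $S$ and its neighbors. Lemma 3 therefore supplies the coin.

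We make no claim about the time needed to compute these functions or an optimal allocation. $\mathsf{Chain}$ needs neither, and its cost is within a factor of two of optimal.

The next lemma is where feasibility enters.

**Lemma 7.** *On every input, $\sum_S(\nu(S)-\bar\nu(S))\le b^d$. In particular, $\bar\nu=\nu$ when $d=\infty$.*

*Proof.* Fix an eligible $S$. Put $X=S\setminus\mathcal T$ and compute $c(X)$ and $g(X)$ in $G[S]$. Let $j$ be the number of edges between $S\cap\mathcal T$ and $\mathcal T\setminus S$.

We first bound $\lambda(S)$ from below. Choose a root in each of the $c(X)$ components of $G[S]-X$ not containing $s$. The set reachable from $s$ in $\Gamma$ is exactly $S$ if the following three events occur.

- There are arcs from $s$ to every root and to every vertex of $X$. None of these pairs is an edge of $G[\mathcal T]$, so this has probability $b^{g(X)}$.
- The arcs of a fixed spanning forest of $G[S]-X$, directed away from $s$ and the roots, are present. This has probability at least $a^K$.
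- No arc leaves $S$. This has probability at least $(1-a)^j(1-b)^{Kn}\ge\theta^j(1-b)^{Kn}$.

The events involve disjoint sets of arcs, and $a^K(1-b)^{Kn}\ge1-3\theta K$. Hence
$$\lambda(S)\ge(1-3\theta K)\,\theta^j\,b^{g(X)}.\tag{3}$$

Next let $\psi(S)$ be the probability that screening, once started, ends with $S$. For this to happen, the trials on all $j$ edges above must reject a target, so $\psi(S)\le\theta^j$. In step 3 every vertex of $X$ must be wrongly accepted. Hence
$$\nu(S)\le(1-4\theta K)\,\psi(S)\,b^{y(X)}.\tag{4}$$

If $y(X)\ge g(X)$, then (3) and (4) give $\nu(S)\le\rho\lambda(S)$, so $\bar\nu(S)=\nu(S)$. Otherwise feasibility forces $y(X)\ge d$, and (4) gives $\nu(S)\le\psi(S)b^d$. The lemma follows because $\sum_S\psi(S)\le1$. ∎

*Proof of Theorem 2.* Write $|\cdot|$ for total mass. Each round of step 4 outputs $S$ with probability $\lambda(S)-\bar\nu(S)$. These probabilities sum to $1-|\bar\nu|\ge1-\rho>0$, so the algorithm halts. Its output distribution is
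$$\nu+\frac{1-|\nu|}{1-|\bar\nu|}\,(\lambda-\bar\nu)\ \le\ \lambda+(\nu-\bar\nu).$$
By Lemma 7, this is within total variation distance $b^d$ of $\lambda$. By Lemma 6, $\lambda$ is the same for neighboring networks and for all admissible rates. The two output distributions in Definition 1 are thus within distance $2b^d\le n^{-d}$, which proves privacy.

Now let the cell have size at most $K$. If step 1 does not jump and all trials are routine, then screening finds exactly the cell, and step 3 outputs it. This run has at most $2K$ trials, so it occurs with probability at least $1-4\theta K-6\theta K=1-\beta$.

In this run, screening uses $O(\ell)$ tests for each member and for each edge leaving the cell. We have $\ln(1/b)=\ln n+\ell$ and $y_v\ge1$. So by (1), screening and certifying $v$ together take at most
$$y_v\Big(\frac{\ln n+\ell}{D}+O\big(\sqrt{\ell(\ln n+\ell)}\big)\Big)\le y_vL$$
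tests. ∎

## D The Lower Bound

All rates in this section are extreme, and $\delta=n^{-d}$.

### D.1 Network Construction

By Lemma 4, the program defining $W_d(H,w)$ may be restricted to $y\ge0$ and to sets with $1\le|X|\le d$. Its dual is
$$\max\Big\{\sum_Xz_X\,g_d(X)\ :\ z\ge0,\ \sum_{X\ni v}z_X\le w_v\text{ for all }v\ne s\Big\}.$$
Fix a basic optimal solution $z$, and let $\mathcal X$ be its support. Then $1\le|\mathcal X|\le k$, and $|X|\le g_d(X)$ for each $X\in\mathcal X$.

The *fragments* of $X$ are its individual vertices together with the $c(X)$ components of $H-X$ that do not contain $s$. There are $g(X)$ fragments, with at most $k$ vertices in total.

Put $m=\lfloor n/(k+1)^2\rfloor=n^{1-o(1)}$. Let $G$ be the disjoint union of $H$ and $m-1$ decoy copies of every fragment of every $X\in\mathcal X$. This uses at most $1+k+k^2(m-1)\le n$ vertices, and we pad with isolated vertices. Label all vertices other than $s$ uniformly at random, and let $\mathcal T=V(H)$.

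Without privacy these inputs require no tests, since $\mathcal T$ is the component of $s$ in $G$.

### D.2 Naming a Cell with Protected Members

Let $E$ be the event that the algorithm outputs $V(H)$ after at most $Q$ tests. For $X\in\mathcal X$, let $\Pr^X$ refer to the same random network with target set $V(H)\setminus X$.

**Lemma 8.** *For every $X\in\mathcal X$,*
$$\Pr\nolimits^X[E]\le e^{1+\varepsilon|X|}\Big(\Big(\frac{Q+1}{m}\Big)^{g(X)}+|X|\delta\Big).$$

*Proof.* Let $G_0$ be $G$ with all edges at $X$ deleted. In $G_0$, each fragment of $X$ and its decoys form a *pool* of $m$ isomorphic components. Condition on the labels outside these pools, and on the unordered collection of labelled copies in each pool. This determines $G_0$. What remains is a uniformly random choice $\sigma\in[m]^{g(X)}$ of the real copy in each pool. Write $G_\sigma$, $V_\sigma$ and $X_\sigma$ for the resulting network and the label sets of $H$ and $X$. The sets $V_\sigma$ are distinct.

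Define a random target set $R$, independently of $\sigma$. It contains the component of $s$ in $H-X$. It also contains each copy in the $c(X)$ pools of components, independently with probability $1/(Q+1)$. All other vertices are protected, including every vertex in the pools of the members of $X$. Let $I_\sigma$ be the event that $R\supseteq V_\sigma\setminus X_\sigma$. It has probability $(Q+1)^{-c(X)}$.

Fix $\sigma$ and condition on $I_\sigma$. Couple the runs on $(G_\sigma,V_\sigma\setminus X_\sigma)$ and $(G_\sigma,R)$ so that they agree until a vertex of $R\setminus V_\sigma$ is tested. The first run is independent of $R$. On $E$ it touches at most $Q$ decoys, and these all lie outside $R$ with probability at least $(1-\frac1{Q+1})^Q\ge1/e$. Therefore
$$\Pr\nolimits^X[E\mid\sigma]\le e\cdot\Pr[\mathcal A(G_\sigma,R)=V_\sigma\mid I_\sigma].$$

Under every $R$, the network $G_0$ is obtained from $G_\sigma$ by rewiring $|X|$ protected vertices. Applying Definition 1 once for each of them, and then removing the conditioning, gives
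$$\Pr\nolimits^X[E\mid\sigma]\le e^{1+\varepsilon|X|}\Big((Q+1)^{c(X)}\Pr[\mathcal A(G_0,R)=V_\sigma]+|X|\delta\Big).$$
The input $(G_0,R)$ does not depend on $\sigma$, so the probabilities on the right sum to at most one. Averaging over the $m^{g(X)}$ values of $\sigma$, and using $c(X)\le g(X)$, proves the lemma. ∎

### D.3 Completing the Proof

*Proof of Theorem 3.* Fix $X\in\mathcal X$ and put
$$N(X)=\sum_{v\in X}N_v,\qquad x=g_d(X)\ln n,\qquad t_X=\frac{(1-\xi)x}{D}.$$

Under the true target set, the successive tests applied to vertices of $X$ can be read from a single i.i.d. sequence of rate $p_1$. Under $\Pr^X$ that sequence has rate $p_0$, and nothing else changes. The likelihood ratio of a complete run is therefore $e^{\Lambda_{N(X)}}$. Splitting according to whether it exceeds $e^{(1-\xi/2)x}$ gives
$$\Pr[E,\ N(X)\le t_X]\le\Pr\Big[\max_{j\le t_X}\Lambda_j>(1-\xi/2)x\Big]+e^{(1-\xi/2)x}\Pr\nolimits^X[E].\tag{5}$$

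For $j\le t_X$ we have $jD\le(1-\xi)x$. By Hoeffding's inequality, the first term is at most $e^{-\Omega(\xi^2x)}$.

For the second term, recall that $1\le|X|\le g_d(X)=\min\{g(X),d\}$. The hypotheses on $\varepsilon$, $Q$ and $k$ give, uniformly in $X$,
$$e^{1+\varepsilon|X|}=e^{o(x)},\qquad\Big(\frac{Q+1}m\Big)^{g(X)}\le e^{-(1-o(1))x},\qquad|X|\delta\le e^{-(1-o(1))x}.$$
By Lemma 8, the second term is at most $e^{-(\xi/2-o(1))x}$. Since $x\ge\ln n$, the right side of (5) is $n^{-\Omega(\xi^2)}$.

Take a union bound over the at most $k=n^{o(1)}$ sets in $\mathcal X$. Outside an event of probability $o(1)$, whenever $E$ occurs we have $N(X)>t_X$ for every $X\in\mathcal X$. In that case, dual feasibility and strong duality give
$$\sum_vw_vN_v\ \ge\ \sum_{X\in\mathcal X}z_XN(X)\ >\ (1-\xi)\frac{\ln n}{D}\sum_{X\in\mathcal X}z_X\,g_d(X)\ =\ (1-\xi)\,W_d(H,w)\,\frac{\ln n}{D}.\qquad∎$$
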